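\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\rent}{\mathsf{rent}}
\newcommand{\Def}{\mathsf{def}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\title{Pricing, Ad Load, and Procurement in Dual-Mode Content Platforms:\\ A Three-Fifths Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a content platform that chooses a common subscription price, a common ad load, personalized multinomial logit assortments of size at most $\kappa$, and which content families to buy or rent. Iyengar, Ma, and Sethuraman introduced this model with the price and ad load fixed, and left their optimization open. We determine the exponent that governs the approximability of the joint problem. Let $M$ be the revenue ceiling of a design, that is, the user mass times the larger of the price and the ad revenue per click. Suppose the design spends at most $cM$ on content. Given ad-tolerance quantiles and a range for $M$, a randomized algorithm comes within $(\kappa\log(2/c))^{O(1)}c^{3/5}M$ of the profit of every such design in expectation. It runs in time polynomial in the input length and $1/c$. The loss bound does not depend on the number of user types, the catalog, or the tolerance distributions. The exponent is optimal: for every $\zeta>0$ and every large enough constant $\kappa$, a polynomial-time guarantee of $c^{3/5+\zeta}M$ for all small $c$ would imply $\mathrm{NP}=\mathrm{RP}$. If the ad load is prescribed and the price remains adjustable, the optimal exponent, in the same sense, is $1/2$. Thus, control of the ad load makes the problem strictly easier to approximate in the worst case.
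\end{abstract}

\section{Introduction}

A platform with an ad-supported mode and a subscription mode must decide what to charge, what to show, and how to pay for content. Bought content forms a pool that all users share, so its cost depends on the largest individual requirement. Rented content is paid for per use. The price and the ad load determine which mode each user selects, and hence how much of each content family is consumed.

\citet{IMS26} formulate the assortment and procurement part of this problem for a fixed ad load $\sigma$ and price $p$. They prove that it is NP-hard and give a heuristic that is asymptotically optimal when the user mass grows and all other data stay fixed. They name the optimization of $(\sigma,p)$ as the next step.

Their guarantee also leaves open what can be achieved on a platform with many user types. With $J$ types, its error includes the full price of the $2J$ most expensive content families. Under fine personalization this is the price of the entire catalog, even if a good design needs very little of it. The following example shows that the loss can be real. Take $J$ types of mass $1/J$ and $(\sigma,p)=(0,1)$. Each type likes one private family with buy cost $2/J$ and one shared family with buy cost $4/J$. Both have attraction $1$, utility $2$, and rental rate $8$. Serving everyone from the shared family earns $1-2/J$. The heuristic, with its threshold buy set and uniform weights, serves each type from its private family and earns $0$.

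We therefore measure the difficulty of an instance by what a good design actually spends. If content takes a share $c$ of the revenue ceiling, how much profit must an efficient algorithm give up when it chooses prices, ads, assortments, and procurement together? It is not evident that this loss vanishes with $c$. The procurement cost is not subadditive: one group of users may be cheap to serve by renting a family and another by buying a shallow pool of it, while serving both is expensive under either contract. We show that the loss does vanish, and we find the exponent.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An algorithm for the joint problem (Theorem~\ref{thm:alg}).} For fixed $\kappa$, a linear program followed by randomized rounding loses a fraction $\widetilde O(c^{3/5})$ of the revenue ceiling in expectation, where $\widetilde O$ hides powers of $\log(1/c)$. The algorithm needs tolerance quantiles and a range for the ceiling, but no Lipschitz constants. The loss vanishes as $c\to0$, however fast the numbers of types and families grow.

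\item \textbf{A matching hardness result (Theorem~\ref{thm:hard}).} Unless $\mathrm{NP}=\mathrm{RP}$, no exponent larger than $3/5$ is attainable for all constant $\kappa$. This holds even if all positive utilities lie in $[1/2,8]$ and all tolerance densities are at most $8$.

\item \textbf{The value of controlling the ad load.} With a prescribed ad load and an adjustable price, the same two theorems give the optimal exponent $1/2$. The hardness result for this case uses steep tolerance distributions. It also applies when both $\sigma$ and $p$ are fixed.

\item \textbf{A minimum-lot procurement rule.} The algorithm never buys a shallow pool. Each family is either rented or bought to at least a lot size inversely proportional to its rental rate, capped at full depth. It then lowers the price and the ad load slightly, so that each type can substitute toward the families that were bought.
\end{enumerate}

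These results concern exponents as $c\to0$. We have not optimized the constants or the dependence on $\kappa$, and we do not claim that the bounds are numerically useful at large cost shares.

\subsection{Structure of the paper}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the hardness theorem. Section~\ref{sec:approach} presents the algorithm and its guarantee, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Dual-mode platforms.}
The model is due to \citet{IMS26}. We use two of their observations: subscription utility need not exceed $p$, and mode choice then depends only on the ratio of clicks to utility in the ad mode. For a fixed catalog and a market scaled by $N$, their $O(1/N)$ rate is faster than the rate implied by our uniform bound. Section~\ref{sec:approach} explains how to obtain both. \citet{Sato19}, \citet{DP22}, and \citet{IJK26} study optimal menus of prices and advertising. Our question is the computational one that arises once the content is personalized and must be procured.

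\paragraph{Assortment optimization.}
We use the linear description of multinomial logit (MNL) choice probabilities \citep{GRS15,SGRTD21}. \citet{KM19} study fixed product costs. In joint assortment and customization \citep{ET23,EH26}, user types share a catalog of limited cardinality and the objective is revenue. Here the shared decision consists of a depth and a contract for each family, and the objective is profit.

\paragraph{Guarantees that depend on the cost share.}
Profit is a difference of two terms and often admits no useful approximation ratio. Stating a guarantee in terms of the margin of an optimal solution goes back to \citet{KPR04} and \citet{FIMN13}. Their revenue functions are submodular, whereas a subscription threshold makes content families complementary.

\paragraph{General optimization methodology.}
Scaling a fractional solution by a random threshold is standard in prize-collecting problems \citep{WS11}, and \citet{XA20} use scaling for chance-constrained covering. Lemma~\ref{lem:lines} rests on the classical quadratic rate for polygonal approximation of convex curves \citep{Dudley74,Rote92}, in the spirit of the cap coverings of \citet{BL88}. Our reduction starts from the projection games of \citet{MZ24} and samples many neighbors of one vertex, following \citet{Feige98}. The exchange argument for minimum lots and the platform construction that matches it are, to our knowledge, new.

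\section{Model}\label{sec:model}

There are $J$ user types with masses $\lambda^{(j)}>0$ and total mass $\Lambda$, and there are $L$ content families. We omit the type superscript when the type is fixed. All numerical data are rational, and $\log$ has base two.

\paragraph{Content offerings.}
Family $\ell$ has attraction $\alpha_\ell\ge0$ and utility $u_\ell\ge0$, both depending on the type. From an assortment $A$ with $|A|\le\kappa$, the user selects $\ell\in A$ with probability $\alpha_\ell/(1+\sum_{k\in A}\alpha_k)$. A distribution over assortments induces a \emph{flow} $f$, where $f_\ell$ is the probability of selecting $\ell$. Write
\[
x(f)=\sum_\ell f_\ell,\qquad u(f)=\sum_\ell u_\ell f_\ell,\qquad f_0=1-x(f).
\]
Ignoring families with zero attraction, the set of flows is
\begin{equation}\label{eq:P}
\cP=\Big\{f\ge0:\ f_\ell/\alpha_\ell\le f_0\ \text{for all }\ell,\quad \sum_\ell f_\ell/\alpha_\ell\le\kappa f_0\Big\}.
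\end{equation}
Indeed, the flow of each assortment satisfies these linear inequalities. Conversely, for $f\in\cP$ the vector $\xi_\ell=f_\ell/(\alpha_\ell f_0)$ can be written in polynomial time as a convex combination $\sum_A\mu_A\mathbf 1_A$ over feasible assortments. Offering $A$ with probability $\mu_Af_0(1+\sum_{k\in A}\alpha_k)$ induces $f$.

\paragraph{Mode choice.}
A \emph{design} $D$ consists of a \emph{tariff} $(\sigma,p)\ge0$ and, for each type, an ad flow $f^a\in\cP$ and a subscription flow $f^s\in\cP$. A user with ad tolerance $\chi\sim F$ compares $u(f^a)-\sigma x(f^a)/\chi$, $u(f^s)-p$, and $0$. With $\bar F=1-F$, the shares of the two modes are
\[
P^a=\bar F\Big(\frac{\sigma x(f^a)}{u(f^a)-(u(f^s)-p)_+}\Big),\qquad P^s=\mathbf 1\{u(f^s)\ge p\}\,(1-P^a),
\]
where $P^a=0$ if the denominator is not positive.

\paragraph{Procurement and profit.}
Let $r$ be the revenue per click and unit of ad load. Family $\ell$ has buy cost $\eta_\ell\ge0$ and rental rate $\gamma_\ell\ge0$. The profit is $R(D)=\Rev(D)-C(D)$, where, with $m$ ranging over $\{a,s\}$,
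\begin{align*}
\Rev(D)&=\sum_j\lambda^{(j)}\big(r\sigma\,x(f^{(a,j)})P^{(a,j)}+pP^{(s,j)}\big),\\
C(D)&=\sum_\ell\min\Big\{\eta_\ell\max_{j,m}f^{(m,j)}_\ell,\ \gamma_\ell\sum_{j,m}\lambda^{(j)}P^{(m,j)}f_\ell^{(m,j)}\Big\}.
\end{align*}
A family is \emph{bought} if the first term attains the minimum. The \emph{revenue ceiling} of $D$ is
\[
M(D)=\Lambda\max\{p,r\sigma\}.
\]
In the \emph{joint problem}, the platform chooses all of $D$. In the \emph{prescribed-load problem}, $\sigma$ is part of the input and all designs must use it.

\begin{assumption}\label{ass}
(a) $r>0$, and $\alpha_\ell^{(j)}>0$ implies $u_\ell^{(j)}>0$. (b) Each $F^{(j)}$ is continuous with $F^{(j)}(0)=0$. For rational $q\in(0,1]$, the quantile $h_q^{(j)}=\max\{h\ge0:\bar F^{(j)}(h)\ge q\}$ is rational and computable in polynomial time.
\end{assumption}

Our first result limits what any efficient algorithm can guarantee. The proof is in Appendix~\ref{app:hard}.

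\begin{theorem}\label{thm:hard}
Let $e_\star=3/5$ for the joint problem and $e_\star=1/2$ for the prescribed-load problem with $\sigma=1$. For every $\zeta>0$ there is $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, there are arbitrarily small rational $c>0$ with the following property. Given an instance with capacity $\kappa$ satisfying Assumption~\ref{ass} and a rational $B$, it is NP-hard to distinguish between these cases.
\begin{itemize}
\item Yes: some design $D$ with tariff $(1,4)$ has $C(D)\le cM(D)$ and $R(D)\ge B+2c^{e_\star+\zeta}M(D)$.
\item No: every design has profit at most $B$.
\end{itemize}
Hence, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees expected profit $R(D)-c^{e_\star+\zeta}M(D)$ against all designs with tariff $(1,4)$ and $C(D)\le cM(D)$.
\end{theorem}

\section{Our approach}\label{sec:approach}

We first solve a relaxation in which a family may be bought and rented at once, and in which each type uses the pool only on average. Costs are inflated in this relaxation. The inflation pays for a larger random pool, from which we then serve each type as well as possible.

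\paragraph{Parameters.}
Let $\eps=8^{-k}$ for an integer $k\ge1$. Set $(b,\eps')=(\eps^{-2/3},\eps)$ for the joint problem and $(b,\eps')=(\eps^{-1},0)$ for the prescribed-load problem. With a sufficiently large absolute constant $C_0$, let
\begin{equation}\label{eq:par}
H=\Big\lceil\log\frac{\kappa+3}{\eps}\Big\rceil,\qquad n=(\kappa+3)(H+1),\qquad a_0=C_0n^7b,\qquad a=2n(n+1)a_0.
\end{equation}
The algorithm tries powers of two as the monetary unit. In the current unit, a \emph{grid tariff} has $p,r\sigma\in\{0,\eps,2\eps,\dots,1\}$. If $\sigma$ is prescribed, only $p$ is placed on the grid, and only units with $r\sigma\le1$ are tried.

\paragraph{The relaxation.}
A \emph{plan} for a type at tariff $(\sigma,p)$ is a tuple $(q,\iota,f^a,f^s)$ with $q\in\{0,\eps,\dots,1\}$, $\iota\in\{0,1\}$, and
\[
f^a\in\cP,\qquad \sigma x(f^a)\le h_qu(f^a),\qquad f^s\in\iota\cP,\qquad u(f^s)\ge\iota p.
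\]
For $q=0$ the second condition is replaced by $f^a=0$. Thus $q$ is an ad share that the plan can secure, and $\iota$ records whether subscription is offered. For rented parts $0\le g^m\le f^m$, define
\begin{equation}\label{eq:v}
v=q\,\big[r\sigma x(f^a)-b\,\gamma\cdot g^a\big]+(1-q)\,\big[p\iota-b\,\gamma\cdot g^s\big].
\end{equation}
The relaxation chooses $z\ge0$ and, for each type, a random plan with rented parts:
\begin{equation}\label{eq:LP}
\max\ \sum_j\lambda^{(j)}\E[v^{(j)}]-a\,\eta\cdot z\qquad\text{s.t.}\qquad \E[f^{(m,j)}-g^{(m,j)}]\le z\quad\text{for all }j,m.
\end{equation}
For fixed $(q,\iota)$, the feasible vectors $(f^a,g^a,f^s,g^s)$ form a polytope on which $v$ is affine. One such vector per pair $(q,\iota)$ therefore suffices. Multiplying it by the probability of that pair turns \eqref{eq:LP} into a linear program with $O(JL/\eps)$ variables and constraints.

\begin{lemma}\label{lem:relax}
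If $M(D)\le\Lambda$ in the current unit, then \eqref{eq:LP} has value at least $\Rev(D)-aC(D)-2\eps\Lambda$ at some grid tariff.
\end{lemma}

\paragraph{Serving users from a pool.}
A \emph{pool} is a vector $Z\ge0$. A flow \emph{fits} $Z$ if $f_\ell\le Z_\ell$ whenever $Z_\ell>0$, and its rent is $\rent(f)=\sum_{\ell:Z_\ell=0}\gamma_\ell f_\ell$. Let $V^{(j)}(Z)$ be the maximum of
\begin{equation}\label{eq:net}
q\,\big[r\sigma x(f^a)-\rent(f^a)\big]+(1-q)\,\big[p\iota-\rent(f^s)\big]
\end{equation}
over the plans of type $j$ whose flows fit $Z$. It is nonnegative and is found by solving $O(1/\eps)$ linear programs.

\begin{lemma}\label{lem:implement}
Given a tariff and a pool $Z$, one can compute in polynomial time a design whose profit is at least the certificate $\sum_j\lambda^{(j)}V^{(j)}(Z)-\eta\cdot Z$.
\end{lemma}

\paragraph{Algorithm \texttt{LotRounding}.}
The input includes a range $0<M_-\le M_+$. For each monetary unit that is a power of two in $[M_-/\Lambda,\,2M_+/\Lambda]$, and for each grid tariff, do the following.
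\begin{enumerate}
\item Solve \eqref{eq:LP} to obtain $z$.
\item Draw $\theta$ uniformly from $\{\eps,2\eps,\dots,1\}$ and set $s=a_0/\theta$.
\item Define the lot size $d_\ell=\min\{1,1/(b\gamma_\ell)\}$, with $d_\ell=1$ if $\gamma_\ell=0$. If $sz_\ell\ge d_\ell$, set $Y_\ell=sz_\ell$. Otherwise, independently, set $Y_\ell=d_\ell$ with probability $sz_\ell/d_\ell$ and $Y_\ell=0$ with the remaining probability.
\item Apply Lemma~\ref{lem:implement} to $Z=2(n+1)Y$ at the reduced tariff $((1-\eps')\sigma,(1-2\eps)p)$.
\end{enumerate}
Return the design with the largest certificate, measured in the original unit.

The main step of the analysis shows that the pool is nearly as good for each type as the relaxation promised.

\begin{lemma}\label{lem:round}
For every type $j$, the value at the reduced tariff satisfies $\E[V^{(j)}(Z)]\ge\E[v^{(j)}]-O(\eps)$, with an absolute implied constant.
\end{lemma}

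\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{ass} holds, and let $c\in(0,1/2]$. Let $e_\star=3/5$ for the joint problem and $e_\star=1/2$ for the prescribed-load problem. With $\eps=\Theta(c^{e_\star})$, \texttt{LotRounding} runs in time polynomial in the input length and $1/c$. Its output $\widehat D$ satisfies
\[
\E[R(\widehat D)]\ \ge\ R(D)-O\big((\kappa\log(\kappa/c))^9\big)\,c^{e_\star}M(D)
\]
for every design $D$ with $M_-\le M(D)\le M_+$ and $C(D)\le cM(D)$. The implied constant is absolute.
\end{theorem}

The proofs are in Appendix~\ref{app:alg}. The running time depends only logarithmically on $M_+/M_-$. If $c$ is unknown, one can try $c=1/2,1/4,\dots$ down to any inverse polynomial. One can also try the pool $Z\equiv1$ at each grid tariff and charge only for peak flows. Peak flows are at most $1$ and sum to at most $2J$, so this candidate loses at most $O(\eps)M(D)$ plus the sum of the $2J$ largest $\eta_\ell$. This gives a bound of the kind in \citet{IMS26} for the joint problem.

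\paragraph{Interpretation of the exponents.}
The following calculation is informal. Families that account for click probability $\varphi$ can matter to a type in about $\sqrt{\varphi/\eps}$ distinct ways, because that many segments approximate a convex click--utility frontier within $\eps$. Buying a lot in place of such a flow multiplies its cost by about $\min\{1/\varphi,1/(b\eps)\}$, unless the flow is cheap enough to rent. The product is largest at $\varphi=b\eps$, where it equals $1/(\eps\sqrt b)$. Balancing this with the inflation $b$ of rental costs gives $b=\eps^{-2/3}$. The loss is then $\eps+c\,\eps^{-2/3}$, which is of order $c^{3/5}$ at the best $\eps$.

Approximating the frontier slightly lowers the utility per click, and a smaller ad load compensates for this. If the load is prescribed, no compensation is available. The count $\sqrt{\varphi/\eps}$ becomes $\varphi/\eps$, and the loss becomes $\eps+c/\eps$.

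\section{Conclusion}\label{sec:conclusion}

When a platform chooses its price and ad load along with assortments and procurement, the worst-case profit lost to computation has exponent $3/5$ in the cost share, over constant assortment capacities and assuming $\mathrm{NP}\ne\mathrm{RP}$. Prescribing the ad load lowers the exponent to $1/2$. In both cases the exponent is attained by inflating costs in a linear program and buying in minimum lots.

Two questions remain. Our hardness result needs $\kappa\ge\kappa_0(\zeta)$, so small capacities such as $\kappa=1$ may admit better exponents. Our algorithm also lowers the price slightly, so for a completely fixed tariff we prove only the hardness side.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We first derive a hard problem about set systems and then embed it in a platform. Auxiliary notation in this appendix is independent of Section~\ref{sec:approach}. Asymptotic notation refers to $K\to\infty$.

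\subsection{A hard set system}

A projection game is a bipartite graph with a map $\pr_e:[K]\to[K]$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\pr_e$ sends the label of the left vertex $v$ to the label of the right vertex $v'$. Let $\val$ be the largest fraction of edges that a labeling satisfies.

\begin{proposition}[{\citealp[Theorem~1.3]{MZ24}}]\label{prop:MZ}
For all $\beta,\tau>0$, there are arbitrarily large $K$ for which it is NP-hard to distinguish $\val\ge1-\tau$ from $\val\le K^{\beta-1}$.
\end{proposition}

In the original statement the two alphabets have total size $K$. Duplicating left labels and adding unused right labels gives the form above.

A \emph{test system} consists of a finite ground set with a probability measure $\mu$, and an explicitly listed probability distribution over \emph{tests}. A test is a list of $K$ disjoint subsets of the ground set, called \emph{blocks}.

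\begin{lemma}\label{lem:tests}
Fix $\beta\in(0,1/10)$ and an integer $\kappa\ge16/\beta$. For arbitrarily large $K$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: there is a set $S$ with $\mu(S)=1/K$ such that, with probability at least $1-1/4000$, some block of a random test contains at least $\kappa$ elements of $S$.
\item No: for every $S$ with $\mu(S)\le K^{-9\beta}$, with probability at least $0.96$, every block of a random test contains fewer than $(\kappa-1)/2$ elements of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Use Proposition~\ref{prop:MZ} with $\tau=10^{-4}$. Vertices are sampled in proportion to their degrees. Define
\[
\val_0=\E_{v'}\max_k\Pr[\pr_e(a)=k],
\]
where $e$ is a uniform edge at $v'$ and $a$ is uniform in $[K]$. This number is computable in polynomial time and is at most $\val$. If it exceeds $K^{\beta-1}$, the game is a Yes instance, and we replace it by one edge carrying the identity map. We may thus assume $\val_0\le K^{\beta-1}$. Call $(e,a)$ \emph{admissible} if $|\pr_e^{-1}(\pr_e(a))|\le K^{2\beta}$.

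Let $N=\kappa\lceil K^{1+\beta}\rceil$. The ground set consists of the triples $(i,v,a)$ with $i\in[N]$, $v$ a left vertex, and $a\in[K]$. Set $\mu(i,v,a)=\Pr[v]/(NK)$. To draw a test, sample $v'$. Then, independently for each $i$, sample an edge $e_i=(v_i,v')$ and a label $a_i$ uniformly. If $(e_i,a_i)$ is admissible, put $(i,v_i,a_i)$ in block $\pr_{e_i}(a_i)$. Since $N$ is constant, the system has polynomial size.

\emph{Yes case.} Fix a labeling of value at least $1-\tau$, and let $S$ consist of the triples $(i,v,a)$ in which $a$ is the label of $v$. Then $\mu(S)=1/K$. On a random edge, the preimage of the right label has expected size at most $K\val_0\le K^\beta$. So at least a fraction $1-\tau-K^{-\beta}$ of the edges are satisfied and admissible with their left label. Except with probability $2(\tau+K^{-\beta})$, at least half the edges at $v'$ are of this kind. In that case, the number of elements of $S$ in the block indexed by the label of $v'$ dominates a binomial variable of mean $N/(2K)\ge\kappa K^\beta/2$. It is at least $\kappa$ with probability $1-o(1)$.

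\emph{No case.} Let $\mu(S)\le K^{-9\beta}$ and $S_{i,v}=\{a:(i,v,a)\in S\}$. Call $(i,v)$ \emph{heavy} if $|S_{i,v}|>K^{1-4\beta}$. By Markov's inequality, a random pair is heavy with probability at most $K^{-5\beta}$. Let $m_{v'}(k)$ be the expected number of elements of $S$ in block $k$, given $v'$. We bound the contributions of the two kinds of pairs to $\E_{v'}\max_km_{v'}(k)$.

For fixed $i$, label each $v$ by a uniform element of $S_{i,v}$, or arbitrarily if that set is empty, and label the right side optimally. This shows that the nonheavy pairs with index $i$ contribute at most $K^{-4\beta}\val\le K^{-1-3\beta}$. By admissibility, all heavy pairs together contribute at most $NK^{-5\beta}K^{2\beta-1}$. Hence
\[
\E_{v'}\max_km_{v'}(k)\le2NK^{-1-3\beta}\le4\kappa K^{-2\beta},
\]
and $\max_km_{v'}(k)\le\kappa K^{-\beta}$ with probability $1-o(1)$. A sum of independent Bernoulli variables with mean $m$ reaches an integer $t$ with probability at most $(em/t)^t$. Take $t=\lceil(\kappa-1)/2\rceil\ge\kappa/4$. For such $v'$, each block reaches $t$ with probability at most $(4eK^{-\beta})^{\kappa/4}\le K^{-2}$. A union bound over the $K$ blocks completes the proof.
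\end{proof}

\subsection{Construction of the platform instance}

\paragraph{Levels.}
Let $\kappa'=\kappa-1$. For $i=0,\dots,K$, define an attraction $\alpha_i$, a utility $u_i$, and a number $t_i$ as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Problem & $\varphi$ & $\Delta$ & $t_i$ & $\kappa'\alpha_i/\varphi$ & $\kappa'\alpha_i(1-u_i)/\varphi$\\
\midrule
Joint & $1/K$ & $1/(4K^2)$ & $1+i/K$ & $2-t_i^2/4$ & $1-t_i/2$\\
Prescribed load & $1/2$ & $1/(4K)$ & $4^i$ & $2-i/K$ & $4^{-i}/K$\\
\bottomrule
\end{tabular}
\end{center}
In both rows, $\varphi\le\kappa'\alpha_i\le2\varphi\le1$ and $1/2\le u_i\le1$. Put $\delta=\varphi\Delta$. For $k\in[K]$, let $\omega_k(i)=\alpha_i(1-t_k(1-u_i))$. In the two rows, $\kappa'\omega_k(i)/\varphi$ equals
\[
1+(1-t_k/2)^2-(t_k-t_i)^2/4\qquad\text{and}\qquad 2-(i+4^{k-i})/K,
\]
respectively. It follows in both cases that
\begin{equation}\label{eq:gap}
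\omega_k(k)-\max\{0,\omega_k(i)\}\ge\delta/\kappa'\quad(i\ne k),\qquad \omega_1(1)-\omega_1(0)\le8\delta/\kappa'.
\end{equation}
Let $G_k=1+\kappa'\omega_k(k)\in[1,2]$, and define
\[
\mathcal L_k(x,u)=\frac x2+\frac{(1-t_k)x+t_ku}{2G_k},\qquad
\bar F_\circ(h)=\Big(\min\Big\{1,\ 3-h,\ \max_{k\in[K]}\mathcal L_k(1,1/h)\Big\}\Big)_+ .
\]
The function $\bar F_\circ$ is nonincreasing and Lipschitz. It equals $1$ near zero, vanishes for $h\ge3$, and has rational quantiles. In the joint row, $\mathcal L_k(1,0)\in[0,1/2]$ and $\mathcal L_k(0,1)\ge1/4$, so its Lipschitz constant is at most $4$.

\paragraph{Families and types.}
Set $r=1$ and $W=\delta\lceil K^{9\beta}\rceil$. Each ground element $\ell$ becomes a family with $\gamma_\ell=\Delta$ and $\eta_\ell=8W\mu(\ell)$. We add one \emph{basic} family and $\kappa'$ \emph{fallback} families, all with zero costs. The types are listed below, and all unlisted attractions are zero.
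\begin{itemize}
\item A \emph{viewer} for each test, with mass equal to the probability of the test and tolerance distribution $F_\circ$. The pair $(\alpha,u)$ is $(1,1)$ for the basic family, $(\alpha_0,u_0)$ for the fallback families, and $(\alpha_k,u_k)$ for the families in block $k$.
\item A \emph{fan} for each ground element $\ell$, with mass $W\mu(\ell)$, pair $(1,8)$ for family $\ell$, and tolerance uniform on $[1/8,1/4]$.
\item A \emph{price anchor} with mass $1$, pair $(1,8)$ for the basic family, and tolerance uniform on $[1/8,1/4]$.
\item A \emph{load anchor} with mass $2$, pair $(1,1)$ for the basic family, and tolerance uniform on $[1,3/2]$.
\end{itemize}
Assumption~\ref{ass} holds and $\Lambda=4+W\le5$. Viewers benefit when families are bought, fans are profitable only when their family is rented, and the anchors remove any gain from changing the tariff. Put $B_0=11/2+4W$.

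For a viewer's flow $f$, let $\xi_\ell=f_\ell/(\alpha_\ell f_0)\in[0,1]$, so that $\sum_\ell\xi_\ell\le\kappa$. Let $\Omega_k(f)$ be the sum of the $\xi_\ell$ with weight $\omega_k(i)$ on families of level $i$ and weight $1$ on the basic family. Substitution gives
\begin{equation}\label{eq:L}
\mathcal L_k(x(f),u(f))=\frac12-\frac{f_0}{2G_k}\big(G_k-\Omega_k(f)\big),\qquad f_0=\frac1{1+\sum_\ell\alpha_\ell\xi_\ell}\ge\frac14.
\end{equation}

\subsection{Profit bounds}

\begin{lemma}\label{lem:yes}
In the Yes case and for large $K$, some design with tariff $(1,4)$ has cost $O(W\Delta)$ and profit at least $B_0-\delta/1000$.
\end{lemma}

\begin{proof}
Let $S$ be the set from Lemma~\ref{lem:tests}. Every mode not mentioned below receives the empty assortment. Show the basic family to the price anchor in the subscription mode and to the load anchor in the ad mode. They yield $4$ and $1$. For $\ell\notin S$, show $\{\ell\}$ to its fan in the subscription mode. These fans yield $4W(1-1/K)$, and renting their families costs at most $W\Delta/2$.

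Viewers are served in the ad mode. For $h\in[1,2]$ we have $\mathcal L_k(1,1/h)\le1\le3-h$. So at $\sigma=1$, a nonzero flow earns $x\bar F_\circ(x/u)\ge\mathcal L_k(x,u)$ for every $k$. If some block $k$ contains $\kappa'$ families of $S$, show them with the basic family. Then $\Omega_k=G_k$, and the revenue is at least $1/2$ by \eqref{eq:L}. Otherwise, show the basic and fallback families. Then $f_0\le1/2$, and \eqref{eq:gap} and \eqref{eq:L} with $k=1$ give revenue at least $1/2-2\delta$.

Flows on $S$ are at most $2\varphi$, so buying $S$ costs at most $16W\varphi/K=O(W\Delta)$. The profit is therefore at least $B_0-4W/K-\delta/2000-O(W\Delta)$. Both $W/K$ and $W\Delta$ are $o(\delta)$.
\end{proof}

\begin{lemma}\label{lem:no}
Take any design, with $\sigma=1$ in the prescribed-load case. Let $S$ be its set of bought ground families. Call a viewer \emph{poor} if each of its blocks has fewer than $\kappa'/2$ elements of $S$, and let $\Pi$ be the mass of poor viewers. Then the profit is at most $B_0-4W\mu(S)-\Pi\delta/192$.
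\end{lemma}

\begin{proof}
Let $\psi=(\min\{\sigma,3\}-1)_+/2$.

\emph{Step 1: fans.} A fan or price-anchor user who selects ads yields $\sigma x(f^a)\le\chi u(f^a)\le u(f^a)/4\le1$. One who subscribes yields $p\le u(f^s)\le4$. A fan therefore yields at most $4$, and also at most $8$ times its larger flow. For $\ell\in S$, the fan's total revenue is thus at most the buy cost of $\ell$. Fan revenue less all buy costs is at most $4W(1-\mu(S))$.

\emph{Step 2: the price.} Viewers and the load anchor can subscribe only if $p\le1$. In that case their subscriptions yield at most $3$, and the price anchor yields at most $1$. Otherwise the price anchor yields at most $4$. So these revenues total at most $4$.

\emph{Step 3: the load.} The ad revenue from the load anchor is at most $\sigma\min\{1,(3-2\sigma)_+\}\le1-\psi$.

\emph{Step 4: viewers.} We show that a viewer's ad revenue less its rent, per unit mass, is at most $1/2+\psi$, and at most $1/2+\psi-\delta/192$ if the viewer is poor. We may assume that the revenue exceeds $1/4$. Let $f$ be the ad flow, with clicks $x$ and utility $u\le x$. Since $P^a\le\bar F_\circ(\sigma x/u)$, we have $\sigma<3$, and hence $P^a\ge1/12$. For some $k$, the revenue is at most
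\[
\mathcal L_k(\sigma x,u)\le\mathcal L_k(x,u)+\psi.
\]
The inequality uses $\mathcal L_k(1,0)\in[0,1/2]$ in the joint case and $\sigma=1$ otherwise. By \eqref{eq:gap} and $\omega_k(k)\le1$, we have $\Omega_k(f)\le G_k$. The first bound follows from \eqref{eq:L}.

Now suppose the viewer is poor, and let $X$ be the sum of $\xi_\ell$ over block $k$. By \eqref{eq:gap},
\[
\Omega_k(f)\le1+\kappa'\big(\omega_k(k)-\delta/\kappa'\big)+X\delta/\kappa'=G_k-\delta(1-X/\kappa').
\]
If $X\le3\kappa'/4$, then \eqref{eq:L} gives $\mathcal L_k(x,u)\le1/2-\delta/64$. Otherwise, the sum of $\xi_\ell$ over the rented families of block $k$ exceeds $\kappa'/4$. Their flow is at least $\varphi/16$, so the rent is at least $P^a\Delta\varphi/16\ge\delta/192$.

Adding the four bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set $B=B_0-\delta/200$. In the No case, either $\mu(S)>K^{-9\beta}$, so that $4W\mu(S)\ge4\delta$, or $\Pi\ge0.96$. By Lemma~\ref{lem:no}, every design earns at most $B$. In the Yes case, Lemma~\ref{lem:yes} gives a design $D$ with $R(D)\ge B+\delta/250$ and $16\le M(D)\le20$.

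For the joint problem, $\delta=\Theta(K^{-3})$ and $C(D)=O(K^{-5+9\beta})$, and we take a rational $c=\Theta(K^{-5+10\beta})$. For a prescribed load, $\delta=\Theta(K^{-1})$ and $C(D)=O(K^{-2+9\beta})$, and we take $c=\Theta(K^{-2+10\beta})$. Choose $\beta$ so small that
\[
(5-10\beta)(3/5+\zeta)>3\qquad\text{and}\qquad(2-10\beta)(1/2+\zeta)>1,
\]
and let $\kappa_0=\lceil16/\beta\rceil$. For large $K$, we have $C(D)\le cM(D)$ and $2c^{e_\star+\zeta}M(D)\le\delta/250$. This proves the gap statement.

An algorithm with the stated guarantee would have expected profit at least $B+c^{e_\star+\zeta}M(D)$ in the Yes case. No design earns more than $B_0$, by Lemma~\ref{lem:no}. So its profit would exceed $B$ with probability bounded below by a positive constant. In the No case it never does. The profit of a design can be evaluated in polynomial time on these instances, so $\mathrm{NP}=\mathrm{RP}$ would follow.
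\end{proof}

\section{Proof of Lemmas~\ref{lem:relax}--\ref{lem:round} and Theorem~\ref{thm:alg}}\label{app:alg}

Section~\ref{app:prelim} develops the tools. Sections~\ref{app:sub} and~\ref{app:ads} apply them to the two modes, and Section~\ref{app:main} proves the results of Section~\ref{sec:approach}. Until then, fix a grid tariff, a solution of \eqref{eq:LP}, a type, and the scale $s$. There are two separate sources of randomness, the plan and the vector $Y$.

\subsection{Preliminary lemmas}\label{app:prelim}

The first lemma is used only in the analysis, so it need not be efficient.

\begin{lemma}\label{lem:sparse}
At a loss of at most $16\eps$ in $\E[v]$, we may assume that the random plan takes finitely many values, satisfies the constraints of \eqref{eq:LP}, and always has the following properties. Each flow has at most $\kappa+3$ nonzero coordinates. Either $f^a=0$ or $x(f^a)>16\eps$. Finally,
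\begin{equation}\label{eq:smallrent}
\gamma\cdot g^a\le x(f^a)/b,\qquad \gamma\cdot g^s\le1/b,\qquad 0\le v\le1.
\end{equation}
\end{lemma}

\begin{proof}
Replace each flow $f$ by a random vertex, with mean $f$, of the polytope $\{f'\in\cP:x(f')=x(f),\ u(f')=u(f)\}$. Keep the rented fraction $g_\ell/f_\ell$ of each coordinate. This preserves feasibility and all expectations in \eqref{eq:LP}. On this polytope $f'_0$ is constant, so it is a box intersected with three further linear constraints. A vertex has at most three coordinates strictly between their bounds. By \eqref{eq:P}, it has at most $\kappa$ coordinates at their upper bounds.

Next, switch off each mode whose bracket in \eqref{eq:v} is negative, by setting $f^m=g^m=0$ and, for subscription, $\iota=0$. This gives \eqref{eq:smallrent}. Switching off the ad mode when $x(f^a)\le16\eps$ costs at most $16\eps$.
\end{proof}

\paragraph{Pieces and classes.}
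Fix a mode and drop its superscript. A \emph{piece} $e$ is a vector with a single positive coordinate, say $\varphi$ on family $\ell$. Its \emph{exposure} is $\varphi/\alpha_\ell$. Each coordinate of $f-g$ has exposure less than $1$. Using the binary expansion of this exposure, split the coordinate into \emph{regular} pieces with distinct exposures in $\{2^{-1},\dots,2^{-H}\}$ and at most one \emph{residual} piece with exposure below $2^{-H}$. A flow has at most $n$ pieces. At most $\kappa+3$ of them are residual, and $(\kappa+3)2^{-H}\le\eps$.

A piece is \emph{cheap} if $\gamma_\ell\varphi\le\eps/n$ and \emph{stocked} if $sz_\ell\ge\max\{\varphi,d_\ell\}$. It is \emph{scarce} if it is neither. A scarce piece satisfies
\begin{equation}\label{eq:ratio}
\max\{\varphi,d_\ell\}/\varphi\le\min\{1/\varphi,\ n/(b\eps)\}.
\end{equation}
We partition $(0,1]$ into intervals as in the table below. Two scarce pieces belong to the same \emph{class} $Q$ if their flows lie in the same interval, and they are both residual or have the same exposure. Let $\varphi_Q$ be the right endpoint of that interval. By \eqref{eq:ratio}, the number $\rho_Q$ in the table bounds $\max\{\varphi,d_\ell\}/\varphi$ on $Q$.
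\begin{center}
\begin{tabular}{lll}
\toprule
Mode & Intervals & $\rho_Q$\\
\midrule
Subscription & $2n$ of equal length & $n/(b\eps)$\\
Ads, prescribed load & $n/\eps$ of equal length & $n$\\
Ads, joint problem & $(0,\eps^{1/3}]$ and the dyadic intervals above it & $n/\varphi_Q$\\
\bottomrule
\end{tabular}
\end{center}

For a set $E$ of scarce pieces, let $\nu(E)$ be the expected number of pieces of the random flow that lie in $E$. The flow has a piece in $E$ with probability at most $\nu(E)$. Put
\[
\vartheta_Q=16n\rho_Q/s,
\]
and call $Q$ \emph{thin} if $\nu(Q)<\vartheta_Q$. For any other class and any \emph{score vector} $w\in\mathbb R^L$, let $T_Q(w)$ be the largest $t$ with $\nu\{e\in Q:w\cdot e\ge t\}\ge\vartheta_Q$. The pieces of $Q$ with score above $T_Q(w)$ have measure less than $\vartheta_Q$.

The next lemma replaces each scarce piece by pieces of its class that the pool can supply.

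\begin{lemma}\label{lem:exchange}
Fix a realization $(f,g)$ with no piece in a thin class. There is a compact convex set $\cK\subseteq\mathbb R_+^L$, depending on $Y$ and possibly empty, such that every $\tilde f\in\cK$ satisfies:
\begin{enumerate}
\item[(i)] $\tilde f$ fits $(n+1)Y$, and $\rent(\tilde f)\le\gamma\cdot g+\eps$;
\item[(ii)] $\tilde f_\ell/\alpha_\ell\le f_0+\eps$ for all $\ell$, and $\sum_\ell\tilde f_\ell/\alpha_\ell\le\kappa f_0+\eps$;
\item[(iii)] $|x(\tilde f)-x(f)|$ is at most $n$ times the largest interval length.
\end{enumerate}
Moreover, for each fixed $w$, with probability at least $1-\eps^5$ some $\tilde f\in\cK$ satisfies
\begin{equation}\label{eq:score}
w\cdot\tilde f\ge w\cdot f-\sum_e\big(w\cdot e-T_{Q(e)}(w)\big).
\end{equation}
The sum is over the scarce pieces of $f$, and $Q(e)$ is the class of $e$.
\end{lemma}

\begin{proof}
Let $U_Q$ be the set of convex combinations of pieces of $Q$ with positive measure that meet three conditions: they use no family in the support of $f$, they put total weight at most $1/n$ on each family, and they send flow at most $Y_\ell$ to each family $\ell$. Let $\cK$ consist of the vectors obtained from $f$ by replacing each scarce piece $e$ with an element of $U_{Q(e)}$. This set is compact and convex, and (iii) is immediate.

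For (i), suppose $Y_\ell>0$, so that $Y_\ell\ge d_\ell$. The rented part $g_\ell$ is at most $d_\ell$ by \eqref{eq:smallrent}. So is each cheap piece, since $\eps/n\le1/b$. Each stocked piece and each replacement sends at most $Y_\ell$ to $\ell$. The total is at most $(n+1)Y_\ell$. A family with $Y_\ell=0$ receives flow only from $g$ and from cheap pieces, which gives the rent bound.

For (ii), exposure does not increase on the support of $f$. Any other family receives exposure at most $\max\{f_0,\eps\}/n$ from each of at most $n$ replacements. Replacing a regular piece preserves total exposure, and the replacements of residual pieces have total exposure at most $\eps$.

For \eqref{eq:score}, fix a class $Q$ that contains a piece of $f$. Let $E$ be its set of pieces with positive measure and score at least $T_Q(w)$. For each family $\ell$ that occurs in $E$, let $\nu_\ell$ be the measure of its pieces in $E$, and let $\varphi_\ell$ be the smallest of their flows. The constraint of \eqref{eq:LP} gives $\nu_\ell\varphi_\ell\le z_\ell$. The variables $X_\ell=\min\{1,Y_\ell/\varphi_\ell\}$ are independent. Since the pieces are not stocked, both cases in the definition of $Y_\ell$ give
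\[
\E[X_\ell]=\frac{sz_\ell}{\max\{\varphi_\ell,d_\ell\}}\ge\frac{s\nu_\ell}{\rho_Q}.
\]
These means sum to at least $16n$. By the Chernoff bound, $\sum_\ell X_\ell\ge8n$ except with probability $e^{-2n}$. After we discard the support of $f$, the sum is still at least $n$. Give the piece of flow $\varphi_\ell$ on each remaining family a weight proportional to $X_\ell$. That weight is at most $X_\ell/n$, so the combination lies in $U_Q$. Its score is at least $T_Q(w)$.

A union bound over at most $n$ classes gives failure probability $ne^{-2n}\le e^{-n}\le\eps^5$, because $n\ge4\log(1/\eps)$.
\end{proof}

The ad mode requires a continuum of score vectors. The following lemma bounds the measure of pieces that stand out under at least one of them.

\begin{lemma}\label{lem:lines}
Let $\nu$ be a finitely supported measure, of total mass at least $\vartheta>0$, on affine functions with slopes in $[0,\varphi]$. Let $T(t)$ be the largest value that functions of total measure at least $\vartheta$ reach or exceed at $t$. Let $I$ be a compact interval and $N\ge1$ an integer. Then the functions that exceed $T(t)+\varphi|I|/N^2$ at some $t\in I$ have measure at most $4N\vartheta$.
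\end{lemma}

\begin{proof}
The function $T$ is a maximum of minima of the given functions. It is therefore continuous and piecewise affine with slopes in $[0,\varphi]$. So is its convex envelope $\underline T\le T$ on $I$. Each point of the graph of $\underline T$ is a convex combination of at most two points of the graph of $T$. An affine function that lies above the former lies above one of the latter. So, for each fixed $t$, the functions exceeding $\underline T(t)$ have measure at most $2\vartheta$.

Choose $N+1$ equally spaced points in $I$, including its endpoints. Add the at most $N-1$ points where the slope of $\underline T$ first exceeds $\varphi/N,\dots,(N-1)\varphi/N$. Consecutive points are at most $|I|/N$ apart, and the slope varies by at most $\varphi/N$ between them. So the chord joining them exceeds $\underline T$ by at most $\varphi|I|/N^2$. An affine function that is at most $\underline T$ at all chosen points is thus at most $T+\varphi|I|/N^2$ on $I$. The other functions have measure at most $2N\cdot2\vartheta$.
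\end{proof}

\subsection{Specialization to the subscription mode}\label{app:sub}

\begin{lemma}\label{lem:sub}
Outside a set of realizations of probability $O(n^4b/s)$, the following holds for each realization with $\iota=1$. With probability at least $1-\eps^5$ over $Y$, some $f'\in\cP$ fits $Z$ and satisfies $u(f')\ge(1-2\eps)p$ and $\rent(f')\le2\gamma\cdot g^s+2\eps$.
\end{lemma}

\begin{proof}
Use the score $w_\ell=u_\ell-p$. Exclude the realizations that have a piece in a thin class or a scarce piece with $w\cdot e>T_{Q(e)}(w)$. There are at most $2n^2$ classes and $1/(b\eps)\le b$, so the excluded probability is at most $\sum_Q\vartheta_Q=O(n^4b/s)$.

For any other realization $f=f^s$, Lemma~\ref{lem:exchange} gives, with the stated probability, a vector $\tilde f$ with
\[
u(\tilde f)-px(\tilde f)\ge u(f)-px(f)\ge pf_0.
\]
Let $t=1/(f_0+\eps+x(\tilde f))$. By (iii), $x(\tilde f)\ge x(f)-1/2$, so $t\le2$. The vector $f'=t\tilde f$ has $1-x(f')=t(f_0+\eps)$, so it lies in $\cP$ by (ii). Its utility is at least $tp(f_0+x(\tilde f))=(1-t\eps)p$. The remaining claims follow from (i).
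\end{proof}

\subsection{Specialization to the ad mode}\label{app:ads}

Write $\tau(f)=u(f)/x(f)$ for the utility per click of a nonzero flow.

\begin{lemma}\label{lem:ads}
Outside a set of realizations of probability $O(n^7b/s)$, the following holds for each realization with $f^a\ne0$. With probability at least $1-4\eps^2$ over $Y$, some $f'\in\cP$ fits $Z$ and satisfies
\[
x(f')\ge x(f^a)-11\eps,\qquad \tau(f')\ge(1-\eps')\tau(f^a),\qquad \rent(f')\le\gamma\cdot g^a+25\eps.
\]
\end{lemma}

\begin{proof}
For a reference value $\tau_0>0$, chosen in Step~3, define the linear \emph{deficit} $\Def(f)=x(f)-u(f)/\tau_0$. Note that $\Def(f)\le x(f)$ for $f\ge0$. The score $w_\ell(t)=t-1+u_\ell/\tau_0$ satisfies $w(t)\cdot f=tx(f)-\Def(f)$.

\emph{Step 1: few pieces are exceptional.} All pieces in thin classes are called exceptional. For a prescribed load, any other scarce piece $e\in Q$ is exceptional if $w(0)\cdot e>T_Q(w(0))$. There are at most $n^2/\eps$ classes, so the exceptional pieces have measure $O(n^4b/s)$.

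For the joint problem, such a piece is instead exceptional if $x(e)>T_Q(\mathbf 1)$, or if
\[
w(t)\cdot e>T_Q(w(t))+\eps t/n\qquad\text{for some }t\in[\eps,1/\eps].
\]
The function $t\mapsto w(t)\cdot e$ has slope in $[0,\varphi_Q]$. Cover $[\eps,1/\eps]$ by at most $2H$ intervals $[t_0,2t_0]$. On each, apply Lemma~\ref{lem:lines} with $N=\lceil\sqrt{n\varphi_Q/\eps}\,\rceil$. Since $\varphi_Q\ge\eps^{1/3}$, the exceptional pieces of $Q$ have measure at most
\[
(1+8HN)\vartheta_Q=O\Big(\frac{n^4}{s\sqrt{\varphi_Q\,\eps}}\Big)=O(n^4b/s).
\]
There are at most $n^2$ classes. In both problems, the probability that the flow has an exceptional piece is therefore at most a positive number $\theta_1=O(n^6b/s)$ that does not depend on $\tau_0$.

\emph{Step 2: replacing one flow.} Fix a nonzero realization $(f,g)$ with no exceptional piece. Write $x=x(f)$ and $\Def_+=\max\{\Def(f),0\}$. We claim that, with probability at least $1-2\eps^2$, some $\tilde f$ in the set $\cK$ of Lemma~\ref{lem:exchange} satisfies
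\begin{equation}\label{eq:two}
x(\tilde f)\ge x-2\eps,\qquad \Def(\tilde f)\le\Def_++\eps'x(\tilde f).
\end{equation}
For a prescribed load, this follows from (iii) and from \eqref{eq:score} with the score $w(0)$.

For the joint problem, apply \eqref{eq:score} to the score $\mathbf 1$ and to $w(t')$ for every multiple $t'$ of $\eps^2$ in $[\eps,1/\eps]$. These are at most $2\eps^{-3}$ scores, so all applications succeed with probability at least $1-2\eps^2$. Assume that they do. For $t\in[\eps,1/\eps]$, use the vector $\tilde f$ obtained at the largest grid point $t'\le t$. Then
\[
w(t)\cdot\tilde f\ge w(t')\cdot\tilde f\ge w(t')\cdot f-\eps t'\ge t(x-2\eps)-\Def_+.
\]
For $t>1/\eps$, use the vector obtained for the score $\mathbf 1$. It has $x(\tilde f)\ge x$, so $w(t)\cdot\tilde f\ge(t-1)x\ge t(x-\eps)$. Now divide by $t$ and put $\mu=1/t$. For every $\mu\in[0,1/\eps]$, some $\tilde f\in\cK$ satisfies
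\[
x(\tilde f)-\mu\big(\Def(\tilde f)-\Def_+\big)\ge x-2\eps,
\]
where the score $\mathbf 1$ covers $\mu=0$. The left side is affine in each of $\tilde f$ and $\mu$, and $\cK$ is compact and convex. By the minimax theorem, a single $\tilde f$ works for all $\mu$. Taking $\mu=0$ and $\mu=1/\eps$, and using $x\ge2\eps$, gives \eqref{eq:two}.

Scale $\tilde f$ down to a vector $f^\circ$ with exactly $x-2\eps$ clicks. Then $1-x(f^\circ)=f_0+2\eps$, so $f^\circ\in\cP$ by (ii). It fits $Z$ and satisfies
\begin{equation}\label{eq:circ}
x(f^\circ)=x-2\eps,\qquad \Def(f^\circ)-\eps'x(f^\circ)\le\Def_+,\qquad \rent(f^\circ)\le\gamma\cdot g+\eps.
\end{equation}

\emph{Step 3: choosing $\tau_0$.} Divide the nonzero realizations into at most $H$ groups according to the dyadic interval that contains $x(f)$. Exclude every group of probability less than $2\theta_1$. For each other group, let $\tau_0$ be the largest number such that the realizations in the group with $\tau(f)\ge\tau_0$ have total probability at least $2\theta_1$. Exclude the realizations in the group that have $\tau(f)>\tau_0$ or a piece that is exceptional for this $\tau_0$. In total we exclude probability at most $3H\theta_1=O(n^7b/s)$.

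By Step~1, each remaining group contains a realization $(f^*,g^*)$ with $\tau(f^*)\ge\tau_0$ and no exceptional piece. Fix one for each group.

\emph{Step 4: restoring the utility per click.} Let $f$ be a realization that was not excluded. Then $\Def(f)=\delta x$, where $\delta=1-\tau(f)/\tau_0\in[0,1)$. Apply Step~2 to $f$ and to the flow $f^*$ of its group. Both applications succeed with probability at least $1-4\eps^2$. The replacement of $f^*$ has at least $x/2-2\eps\ge x/4$ clicks. Scale it down to a flow $f^{\circ\circ}$ with exactly $x/4$ clicks. Since $\Def(f^*)\le0$, \eqref{eq:circ} gives $\Def(f^{\circ\circ})-\eps'x(f^{\circ\circ})\le0$.

Let $\beta=12\eps/x<1$ and $f'=(1-\beta)f^\circ+\beta f^{\circ\circ}$. This flow lies in $\cP$ and fits $Z$. Its clicks satisfy
\[
x(f')=(1-\beta)(x-2\eps)+3\eps\ge(1-\beta)x+\eps=x-11\eps.
\]
In particular, $(1-\beta)x\le x(f')-\eps\le(1-\eps')x(f')$. Therefore
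\[
\Def(f')-\eps'x(f')\le(1-\beta)\delta x\le(1-\eps')\delta\,x(f'),
\]
which rearranges to $\tau(f')\ge(1-\eps')(1-\delta)\tau_0=(1-\eps')\tau(f)$. Finally, \eqref{eq:smallrent} gives $\gamma\cdot g^*\le2x$. Hence $\rent(f')\le\gamma\cdot g+\eps+2\beta x=\gamma\cdot g+25\eps$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:approach}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
On the families that $D$ buys, let $z_\ell$ be the peak flow and set $g_\ell=0$. On the others, set $z_\ell=0$ and $g_\ell=f_\ell$. For each type let $\iota=\mathbf 1\{u(f^s)\ge p\}$, and set $f^s=g^s=0$ if $\iota=0$. With the tariff of $D$ and with $q=P^a$, the objective of \eqref{eq:LP} is at least $\Rev(D)-aC(D)$, because $a\ge b$.

Round the tariff down to the grid. This costs at most $\eps\Lambda$. Switch off each mode whose bracket in \eqref{eq:v} is negative, so that both brackets lie in $[0,1]$. Rounding $q$ down to a multiple of $\eps$ then costs at most $\eps\Lambda$. If now $q=0$, set $f^a=g^a=0$ at no loss. If $q>0$ and $f^a\ne0$, then $\bar F(\sigma x(f^a)/u(f^a))\ge P^a\ge q$, so $\sigma x(f^a)\le h_qu(f^a)$. The resulting plans are feasible.
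\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
For each type take a plan attaining $V^{(j)}(Z)$, and let $m_a$ and $m_s$ be the two brackets in \eqref{eq:net}. If $m_s\le0$, set $f^s=0$. Otherwise, scale $f^s$ down until $u(f^s)=p$. In both cases $(u(f^s)-p)_+=0$, and each user who does not select ads yields a margin $m_s'\ge\max\{m_s,0\}$.

If $m_a\le m_s'$, set $f^a=0$, so that every user yields $m_s'$. Otherwise $f^a\ne0$, and the plan constraint gives $P^a\ge q$. In either case, revenue less rent is at least $qm_a+(1-q)m_s$ per user. Buying the families with $Z_\ell>0$ costs at most $\eta\cdot Z$, and the minimum in $C(D)$ can only lower the total cost.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Apply Lemma~\ref{lem:sparse}. For $t\in(0,1]$, let $\bar v(t)$ be the largest number with $\Pr[v\ge\bar v(t)]\ge t$. Fix $\theta$. Since $s=C_0n^7b/\theta$, Lemmas~\ref{lem:sub} and~\ref{lem:ads} together exclude probability less than $\theta$ when $C_0$ is large enough. So some realization with $v\ge\bar v(\theta)$ is excluded by neither. Its choice does not depend on $Y$.

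With probability at least $1-4\eps^2-\eps^5\ge1-\eps$, the two lemmas provide replacements for its nonzero flows. With the same $q$ and $\iota$, they form a plan at the reduced tariff. Indeed, the subscription utility is at least $(1-2\eps)p\iota$, and $(1-\eps')\sigma/\tau(f')\le\sigma/\tau(f^a)\le h_q$. Since $b\ge2$, this plan has value at least $v-O(\eps)$ in \eqref{eq:net}. As $V^{(j)}(Z)\ge0$ always, we obtain
\[
\E[V^{(j)}(Z)\mid\theta]\ge\bar v(\theta)-O(\eps).
\]
The function $\bar v$ is nonincreasing with values in $[0,1]$. Therefore $\E[\bar v(\theta)]\ge\int_\eps^1\bar v(t)\,dt\ge\E[v]-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\eps$ be the largest number $8^{-k}$, with $k\ge1$, that is at most $c^{e_\star}$. The algorithm tries $O(1+\log(M_+/M_-))$ units and $O(\eps^{-2})$ tariffs for each. All linear programs have polynomial size, which gives the running time.

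One of the units satisfies $\Lambda/2\le M(D)\le\Lambda$. In that unit, take the grid tariff from Lemma~\ref{lem:relax}. We have $\E[Y\mid\theta]=sz$ and $\E[1/\theta]\le1+\ln(1/\eps)\le n$, so $\E[\eta\cdot Z]\le a\,\eta\cdot z$ by \eqref{eq:par}. By Lemma~\ref{lem:round}, the expected certificate at this tariff is at least the value of \eqref{eq:LP} less $O(\eps)\Lambda$. Lemmas~\ref{lem:relax} and~\ref{lem:implement} now give
\[
\E[R(\widehat D)]\ge\Rev(D)-aC(D)-O(\eps)\Lambda\ge R(D)-O(n^9bc+\eps)\,M(D).
\]
In the joint problem, $bc=c\,\eps^{-2/3}=O(c^{3/5})$. With a prescribed load, $bc=c/\eps=O(c^{1/2})$. Since $n=O(\kappa\log(\kappa/c))$, the theorem follows.
\end{proof}

\end{document}
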